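# Sharp rates for minimax learning of a neuron with Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Raginsky bounded the excess Wasserstein worst-case risk of a single neuron in $d$ dimensions by $O(\sqrt{d/n})$. We determine how far this bound can be improved over all feature spaces in the unit ball. For activations of smoothness $\beta\in[1,2)$, the optimal rate is
$$\min\big\{d^{(2-\beta)/4}n^{-1/2},\ n^{-\beta/(2+\beta)}\big\},$$
up to a constant depending only on $\beta$. For $\beta=2$, it is $n^{-1/2}$ up to a logarithm. In particular, for the ReLU, $\sqrt d$ should be replaced by $d^{1/4}$, and the dimension-free rate is $n^{-1/3}$, whereas ordinary learning has rate $n^{-1/2}$. The upper bound is uniform in the metric and in the order and radius of the Wasserstein ball, and it extends to networks of fixed architecture. The lower bound uses the Euclidean metric. Neither uniform convergence nor empirical risk minimization gives these rates.

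## 1 Introduction

Consider a class $\mathcal F$ of loss functions on a metric space $\mathcal Z$, and $n$ i.i.d. examples from an unknown law $P$. In the framework of Lee and Raginsky [1], a hypothesis $f\in\mathcal F$ is judged by its *local worst-case risk*
$$R_{\varrho,p}(P,f):=\sup\big\{\mathbf E_Q[f]:W_p(P,Q)\le\varrho\big\},$$
where $W_p$ is the $p$-Wasserstein distance. The learner must select $\hat f\in\mathcal F$ whose worst-case risk approaches the *local minimax risk* $R^*_{\varrho,p}(P,\mathcal F):=\inf_{f\in\mathcal F}R_{\varrho,p}(P,f)$. The procedure studied in [1] is *local minimax ERM*, which minimizes $R_{\varrho,p}(P_n,f)$, where $P_n$ is the empirical distribution. Its excess risk is bounded there through the covering numbers of $\mathcal F$ in the uniform norm.

The first example in [1] is a single neuron with quadratic loss,
$$f_w(x,y)=\big(y-s(\langle w,x\rangle)\big)^2,\qquad \|w\|_2\le1. \tag{1}$$
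For $p=1$, Corollary 1 of [1] gives excess risk $O(\sqrt{d/n})$. The constant depends on the activation only through $\|s\|_\infty$ and $\|s'\|_\infty$, and the proof applies to every closed feature space inside a ball. For the ordinary risk, however, the contraction principle gives $O(n^{-1/2})$ in every dimension. We ask how much of the factor $\sqrt d$ is a true cost of robustness.

Later work does not answer this question. Guarantees for general transport costs still use uniform covering numbers [2], and bounds such as [3] concern the ordinary risk of the robust solution. Adversarial Rademacher bounds [4, 5] concern norm-ball perturbations and proceed by uniform convergence. For arbitrary perturbation sets, Montasser et al. [6] constructed VC classes that cannot be learned *properly*, that is, by selecting a member of the class. Optimal improper rates for VC classes are now known [7, 8], as are proper rates for binary classes of finite projection number [8]. The real-valued learners of [9] aggregate hypotheses, and so they leave a nonconvex class such as (1). To our knowledge, for a general metric, neither a dimension-free guarantee nor a lower bound exceeding $n^{-1/2}$ was known for selecting within (1) when $s$ is nonlinear.

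We show that the answer is governed by the smoothness $\beta$ of the activation, through the rate
$$\psi_\beta(n,d):=\min\Big\{\frac{d^{(2-\beta)/4}}{\sqrt n},\ n^{-\frac{\beta}{2+\beta}}\Big\}=\frac{\bar d^{\,(2-\beta)/4}}{\sqrt n},\qquad \bar d:=\min\{d,\ n^{2/(2+\beta)}\}. \tag{2}$$

Section 2 fixes the setting and explains the rate informally. Section 3 gives a procedure attaining (2) for a family of nonconvex classes that includes (1) (Theorem 1). Section 4 gives the matching lower bound for all procedures (Theorem 2). It also shows that uniform convergence requires the factor $\sqrt d$ (Proposition 2), and that local minimax ERM has no dimension-free guarantee (Proposition 3). The proofs are in the appendix.

## 2 Local minimax risk of a neuron

Throughout, $p\ge1$, $\varrho>0$, and $\mathbb B^d$ is the closed Euclidean unit ball. We write $Pg=\mathbf E_P[g]$, and $c,C$ denote positive universal constants. The excess risk is
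$$\mathcal E(P,f):=R_{\varrho,p}(P,f)-R^*_{\varrho,p}(P,\mathcal F).$$
We use the duality theorem of Gao and Kleywegt [10], as stated in [1, Proposition 4].

**Proposition 1.** *Let $(\mathcal Z,d_{\mathcal Z})$ be a bounded Polish space, and let $f$ be bounded and upper semicontinuous. For every Borel probability measure $Q$,*
$$R_{\varrho,p}(Q,f)=\min_{\lambda\ge0}\{\lambda\varrho^p+Q\varphi_{\lambda,f}\},\qquad \varphi_{\lambda,f}(z):=\sup_{z'\in\mathcal Z}\{f(z')-\lambda d^p_{\mathcal Z}(z,z')\}.$$

### 2.1 Smoothness of the activation

Let $\mathcal S_1$ be the set of $2$-Lipschitz functions $s:[-1,1]\to[-1,1]$. For $\beta\in(1,2]$, let $\mathcal S_\beta$ consist of the differentiable $s\in\mathcal S_1$ such that
$$|s'(t)-s'(t')|\le2|t-t'|^{\beta-1}.$$
The function $s(t)=t_+^\beta$ belongs to $\mathcal S_\beta$, and it is the ReLU when $\beta=1$. The identity and $\tanh$ belong to $\mathcal S_2$.

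### 2.2 An illustrative example: the cost of a kink

The following heuristic is made precise in Appendix B. Let $s$ be the ReLU, and let most examples have the form $(\pm e_j,1)$. These examples favor unit weight vectors with all coordinates $\pm d^{-1/2}$ over the zero vector, by a margin of order $d^{-1/2}$.

Now add a fraction $\Delta$ of examples from which the adversary can move in many directions. Their neighborhoods can be designed so that choosing a good unit vector amounts to estimating order $d$ hidden bits. The learner could avoid this task by shrinking $w$ to zero, but this does not pay when $\Delta$ is a small multiple of $d^{-1/2}$. Estimating the bits from $\Delta n$ informative examples leaves an excess risk of order
$$\Delta\min\Big\{1,\sqrt{\frac{d}{\Delta n}}\Big\}\asymp\min\Big\{d^{-1/2},\frac{d^{1/4}}{\sqrt n}\Big\}.$$
The worst dimension is $d\asymp n^{2/3}$, which gives $n^{-1/3}$. For $s(t)=t_+^\beta$, the margin is $d^{-\beta/2}$, and the same calculation leads to (2).

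## 3 Guarantees for a randomized gradient procedure

We work under two assumptions.

**Assumption 1.** The space $(\mathcal Z,d_{\mathcal Z})$ is bounded and Polish, and $\mathcal F=\{f_w:w\in\mathbb B^d\}$. The map $(w,z)\mapsto f_w(z)$ is continuous, with values in $[0,L]$.

**Assumption 2.** There are $\beta\in[1,2]$, an integer $k$, and Borel maps $a_l=a_l(w,z)\in[-L,L]$ and $x_l=x_l(w,z)\in\mathbb B^d$, such that for all $w,v\in\mathbb B^d$ and $z\in\mathcal Z$,
$$f_w(z)-f_v(z)\le\frac1k\sum_{l=1}^k\Big(a_l\langle w-v,x_l\rangle+L|\langle w-v,x_l\rangle|^\beta\Big). \tag{3}$$

Without its last term, (3) would be a subgradient inequality. That term permits nonconvexity along the directions $x_l$. We rescale the losses so that $L=1$ when describing the procedure. We also take the sample size to be $2n$, which affects only constants.

For $\theta\in[0,2]$, set
$$g_{\theta,w}:=\theta+\varphi_{\theta/\varrho^p,f_w}.$$
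This function takes values in $[0,3]$. By (3), $w\mapsto f_w$ is Lipschitz in the uniform norm, so some $w^*$ attains the local minimax risk. By Proposition 1, there is $\theta^*\in[0,1]$ such that $g^*:=g_{\theta^*,w^*}$ satisfies
$$Pg^*=R^*_{\varrho,p}(P,\mathcal F)\le R_{\varrho,p}(P,f_w)\le Pg_{\theta,w}\qquad\text{for all }\theta,w. \tag{4}$$
We measure the quality of a candidate $g=g_{\theta,w}$ by
$$\mathcal D(g):=P(g-g^*)+P(g-g^*)^2.$$
Both terms are nonnegative, and $\mathcal D(g)\le12$.

### 3.1 Gradient descent with a guide

Fix a scale $\delta\in(0,1]$, and put
$$\epsilon=\delta^\beta,\qquad T=\lceil\epsilon^{-2}\rceil,\qquad\tau=\delta^{2-\beta}.$$
Suppose that $T\le n$. A *run* with parameter $\theta$ and *guide* $v\in\mathbb R^d$ starts at $w_1=0$ and performs the following steps for $t=1,\dots,T$.

1. Let $z'_t$ be the first point of a fixed dense sequence in $\mathcal Z$ that attains the supremum defining $g_{\theta,w_t}(Z_t)$ to within $\epsilon$.
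2. Draw $l_t$ uniformly from $\{1,\dots,k\}$, and let $(a^t,x^t)=(a_{l_t},x_{l_t})(w_t,z'_t)$.
3. Draw a standard Gaussian $G_t$. Set $Y_t=\langle v,x^t\rangle+\tau G_t$ and $\xi_t=\operatorname{sign}(\langle w_t,x^t\rangle-Y_t)$.
4. Let $w_{t+1}$ be the projection onto $\mathbb B^d$ of $w_t-(a^t+6\xi_t)x^t/(7\sqrt T)$.

The run returns $g_{\theta,w_I}$, where $I$ is uniform on $\{1,\dots,T\}$.

Without the term $6\xi_t$, this is stochastic gradient descent on the penalized loss, as in Sinha et al. [11]. The extra term pulls the iterate toward the guide along the direction in which convexity may fail. The ideal guide is $w^*$.

**Lemma 1.** *If $v=w^*$ and $\theta\in[\theta^*,\theta^*+\epsilon]$, then the output $g$ of a run satisfies $\mathbf E\,\mathcal D(g)\le481\epsilon$.*

The ideal guide is unknown, so we draw guides at random. A run sees its guide only through $T$ noisy scalar measurements. As a result, a random guide imitates $w^*$ with a probability that can be bounded below independently of $d$. Define
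$$H(\delta):=\begin{cases}\delta^{-2},&\delta\ge d^{-1/2},\\ d\big(1+\log\frac1{d\delta^2}\big),&\delta<d^{-1/2}.\end{cases}$$
For each multiple $\theta$ of $\epsilon$ in $(0,2]$, perform $\lceil2e^{2H(\delta)}/\epsilon\rceil$ runs on the same data. Each run uses fresh randomness, including a fresh guide
$$v\sim\pi:=N\big(0,\max\{\delta^2,1/d\}\,I_d\big).$$
Let $\mathcal G_\delta$ be the list of outputs.

**Lemma 2.** *We have $\log|\mathcal G_\delta|\le4H(\delta)$ and $\mathbf E\min_{g\in\mathcal G_\delta}\mathcal D(g)\le1000\,\delta^\beta$.*

**Remark 1.** Building candidates by guessing the feedback of an optimal hypothesis is a familiar device in agnostic learning [12, 13]. Our change of measure is the Gaussian-prior argument of Kakade and Ng [14]. The additional feature of Lemma 1 is that it controls the variance of $g-g^*$ as well as its mean. For $\beta=1$, controlling only the mean would yield the rate $n^{-1/4}$.

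### 3.2 Excess risk bound

To exploit the variance bound, we select candidates at all scales together. Let $\delta_j=2^{-j}$ and $\epsilon_j=\delta_j^\beta$, and let $J\ge0$ be the largest integer with $\epsilon_J\ge\psi_\beta(n,d)$. Since $\psi_\beta(n,d)\ge n^{-1/2}$, the lists $\mathcal G_{\delta_0},\dots,\mathcal G_{\delta_J}$ can all be built from the first $n$ examples.

Let $P'_n$ be the empirical distribution of the other $n$ examples. Choose $g_j\in\mathcal G_{\delta_j}$, for $0\le j\le J$, to minimize
$$P'_ng_J+\sum_{j=0}^J\eta_j\,P'_n(g_j-g_{j-1})^2,\qquad \eta_j:=\frac1{12}\sqrt{\frac{H(\delta_j)}{n\epsilon_j}},\quad g_{-1}:=0. \tag{5}$$
If the selected $g_J$ is $g_{\hat\theta,\hat w}$, return $\hat f=f_{\hat w}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $P$, every $p\ge1$ and every $\varrho>0$,*
$$\mathbf E\,\mathcal E(P,\hat f)\le CL\,K\,\psi_\beta(n,d),\qquad K:=\min\Big\{\frac1{2-\beta},\ \log(2\bar d)\Big\}.$$

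**Remark 2.** The bound does not involve $k$, $p$, $\varrho$ or the metric. In particular, the factors $\varrho^{1-p}$ and $\varrho^{-p}$ of [1, Theorems 2 and 3] do not appear. The guarantee is purely statistical, since the procedure uses exponentially many runs.

### 3.3 Example bounds

In both examples, $\mathcal Z$ is a closed subset of $\mathbb B^d\times[-1,1]$, equipped with any metric that induces its topology.

**Corollary 1.** *For the class (1) with $s\in\mathcal S_\beta$, the expected excess risk of $\hat f$ is at most $CK\psi_\beta(n,d)$.*

Thus the ReLU is learned at rate $\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$, and $\tanh$ is learned at rate $\log(2n)/\sqrt n$ in every dimension.

**Corollary 2.** *Fix the depth, the hidden widths and the Lipschitz activations of a feedforward network. Let $\mathcal F$ consist of its quadratic losses as the vector of all parameters ranges over the unit ball. Then $\mathbf E\,\mathcal E(P,\hat f)\le C'n^{-1/3}$, where $C'$ depends only on the depth, the hidden widths and the activations.*

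## 4 Lower bounds

In this section the metric is Euclidean, as in [1, Corollary 1], and $p\ge1$ is arbitrary.

**Theorem 2.** *Let $\beta\in[1,2]$, $d\ge66$ and $n\ge1$, and let $\mathcal F$ be the class (1) with $s(t)=t_+^\beta$. There are a compact set $\mathcal X\subset\mathbb B^d$ and a radius $\varrho>0$ with the following property. On $\mathcal Z=\mathcal X\times[-1,1]$, every possibly randomized procedure that maps $n$ examples to some $\hat f\in\mathcal F$ satisfies*
$$\sup_P\ \mathbf E\,\mathcal E(P,\hat f)\ge c\,\psi_\beta(n,d).$$

Together with Corollary 1, this determines the optimal rate up to constants for every $\beta<2$.

**Remark 3.** The activations in [1] are smooth, but the constant there depends on them only through $\|s\|_\infty$ and $\|s'\|_\infty$. On $[-1,1]$, the ReLU is a uniform limit of such activations with both norms bounded. Worst-case risks are $1$-Lipschitz in the uniform norm of the loss, so Theorem 2 persists for close enough approximations. Hence, in an expected excess risk bound $C_1/\sqrt n$ that depends on $s$ only through these norms and holds for all closed feature spaces in the ball, the best possible order of $C_1$ is $d^{1/4}$.

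The improvement from $\sqrt d$ to $d^{1/4}$ cannot be obtained by estimating all worst-case risks at once.

**Proposition 2.** *For the class in Theorem 2 and $\varrho=1/10$, there are a compact $\mathcal X\subset\mathbb B^d$ and a law $P$ on $\mathcal X\times[-1,1]$ such that, for all $n$,*
$$\mathbf E\sup_{f\in\mathcal F}\big[R_{\varrho,p}(P,f)-R_{\varrho,p}(P_n,f)\big]\ge c\min\{1,\sqrt{d/n}\}.$$

Nor can Theorem 1 be obtained from a better analysis of local minimax ERM, even for linear regression.

**Proposition 3.** *Let $s(t)=t$ and $d\ge2^{n+2}$. There are a finite set $\mathcal Z\subset\mathbb B^d\times[-1,1]$, a radius $\varrho\in[1/20,1/10]$ and a law $P$ such that, with probability at least $1/2$, the local minimax ERM is unique and has excess risk at least $1/400$.*

**Remark 4.** Proposition 3 adapts the unseen-coordinate example of Shalev-Shwartz et al. [15]. Theorem 2 and Proposition 2 use a spherical code, as Feldman [16] did for ERM in stochastic convex optimization, and they hide information in the perturbation sets, as in [6]. Feldman's convex problems remain learnable at rate $n^{-1/2}$. In Theorem 2, the nonconvexity of the neuron makes the code an obstacle for every procedure.

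**Remark 5.** Theorem 2 concerns a worst-case feature space and radius, and procedures that select from $\mathcal F$. It makes no claim about $\mathcal X=\mathbb B^d$ itself. At $\beta=2$, the two bounds differ by the factor $\log(2\bar d)$, and we do not know whether this factor can be removed.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $w$. For $z\in\mathcal Z$, let $z'$ be the point that Step 1 selects for $(w,z)$. Evaluate $a_l,x_l$ at $(w,z')$, and put $e_l=\langle w-w^*,x_l\rangle\in[-2,2]$. Define
$$B_w(z):=\frac1k\sum_l|e_l|^\beta,\qquad U_w(z):=2\epsilon+\frac1k\sum_la_le_l+B_w(z),\qquad S(w):=P(U_w+B_w).$$
We first bound $\mathcal D(g_{\theta,w})$ in terms of $S(w)$, and then show that the run makes $S$ small.

Let $h=g_{\theta,w}-g^*$. Since $\varphi_{\lambda,f}$ is nonincreasing in $\lambda$, we have $g_{\theta,w^*}\le g^*+\epsilon$. The choice of $z'$ and (3) therefore give
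$$h(z)\le2\epsilon+f_w(z')-f_{w^*}(z')\le U_w(z).$$
By (4), $0\le Ph\le PU_w$. Consequently,
$$Ph\le S(w),\qquad PB_w\le S(w),\qquad P(U_w-h)\le S(w). \tag{A.1}$$
Since $|h|\le3$ and $|h|\le|U_w|+(U_w-h)$,
$$h^2\le|h||U_w|+3(U_w-h)\le\tfrac12h^2+\tfrac12U_w^2+3(U_w-h).$$
Thus $h^2\le U_w^2+6(U_w-h)$. On $[-2,2]$ we have $|e|^\beta\le2|e|$ and $e^2\le2|e|^\beta$, so
$$U_w^2\le\Big(2\epsilon+\frac3k\sum_l|e_l|\Big)^2\le8\epsilon+36B_w.$$
Combining these estimates with (A.1), we obtain
$$\mathcal D(g_{\theta,w})\le8\epsilon+43\,S(w). \tag{A.2}$$

Now consider the run, and write $e^t=\langle w_t-w^*,x^t\rangle$. Projection onto $\mathbb B^d$ does not increase the distance to $w^*$, and $|a^t+6\xi_t|\le7$. Hence
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac{2}{7\sqrt T}(a^t+6\xi_t)e^t+\frac1T.$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^T(a^t+6\xi_t)e^t\le\frac7{\sqrt T}\le7\epsilon. \tag{A.3}$$

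Because $v=w^*$, we have $\xi_t=\operatorname{sign}(e^t-\tau G_t)$. The function $u\mapsto\mathbf P(|G_t|\le u)$ is concave on $[0,\infty)$ and exceeds $2/3$ at $u=1$. Therefore
$$\mathbf E[\xi_te^t\mid e^t=e]=|e|\,\mathbf P(|G_t|\le|e|/\tau)\ge\tfrac23\min\{|e|,e^2/\tau\}\ge\tfrac13(|e|^\beta-\epsilon).$$
The last inequality is trivial for $|e|\le\delta$. For $|e|>\delta$, it follows from $e^2/\tau\ge|e|^\beta$ and $|e|\ge|e|^\beta/2$.

Since $Z_t$ and $l_t$ are independent of $w_t$,
$$\mathbf E[(a^t+6\xi_t)e^t]\ge\mathbf E\big[a^te^t+2|e^t|^\beta\big]-2\epsilon=\mathbf ES(w_t)-4\epsilon.$$
By (A.3), $\mathbf ES(w_I)\le11\epsilon$. Substituting this into (A.2) proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $H=H(\delta)$. The inequality $u\ge1+\log u$ gives $H\ge1+2\log(1/\delta)$ in both cases of the definition. Hence
$$\log|\mathcal G_\delta|\le\log(6e^{2H}\epsilon^{-2})\le2H+2+4\log(1/\delta)\le4H.$$

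The grid contains a value $\theta\in[\theta^*,\theta^*+\epsilon]$, which we fix. Condition on the data, on $l_1,\dots,l_T$ and on $I$. Then $x^t$ is a function of $Y_1,\dots,Y_{t-1}$, and the output is a function of $Y=(Y_1,\dots,Y_T)$. Neither function depends on the guide. With guide $v$, the density of $Y$ is
$$q_v(y)=\prod_{t=1}^T\frac1{\sqrt{2\pi}\,\tau}\exp\Big(-\frac{(y_t-\langle v,x^t(y)\rangle)^2}{2\tau^2}\Big).$$

Let $\nu=N(w^*,\omega^2I_d)$. Since $T/\tau^2\le2\delta^{-4}$, for every fixed $y$ we have
$$\int\log q_v(y)\,\nu(\mathrm dv)=\log q_{w^*}(y)-\frac{\omega^2}{2\tau^2}\sum_t\|x^t(y)\|^2\ge\log q_{w^*}(y)-\omega^2\delta^{-4}.$$
Jensen's inequality now gives
$$\log\int q_v(y)\,\pi(\mathrm dv)\ge\log q_{w^*}(y)-\omega^2\delta^{-4}-\mathrm{KL}(\nu\|\pi).$$
We choose $\omega$ as follows.

- If $\delta^2\ge1/d$, take $\omega^2=\delta^2$. Then $\omega^2\delta^{-4}=\delta^{-2}$ and $\mathrm{KL}(\nu\|\pi)\le\delta^{-2}/2$.
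- If $\delta^2<1/d$, take $\omega^2=d\delta^4<1/d$. Then $\omega^2\delta^{-4}=d$ and $\mathrm{KL}(\nu\|\pi)\le\frac d2+d\log\frac1{d\delta^2}$.

In both cases,
$$\int q_v(y)\,\pi(\mathrm dv)\ge e^{-2H}q_{w^*}(y)\qquad\text{for all }y.$$
Average over $l_1,\dots,l_T$ and $I$. Conditionally on the data, every set of outputs is then at least $e^{-2H}$ times as likely with a random guide as with the guide $w^*$.

Let $M$ be the conditional expectation of $\mathcal D(g)$ given the data, when the guide is $w^*$. By Markov's inequality, a run with a random guide achieves $\mathcal D(g)\le2M$ with conditional probability at least $e^{-2H}/2$. The runs are conditionally independent, so all of them fail with probability at most $e^{-1/\epsilon}\le\epsilon$. By Lemma 1,
$$\mathbf E\min_{g\in\mathcal G_\delta}\mathcal D(g)\le2\,\mathbf EM+12\epsilon\le1000\epsilon.\qquad∎$$

### A.3 Proof of Theorem 1

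Write $\psi=\psi_\beta(n,d)$, $H_j=H(\delta_j)$ and $b_j=\sqrt{\epsilon_jH_j/n}$. We first show that
$$\max_{j\le J}b_j\le2\psi,\qquad\sum_{j=0}^Jb_j\le CK\psi. \tag{A.4}$$
Put $u_j=\delta_j\sqrt{\bar d}$. If $u_j\ge1$, then $H_j=\delta_j^{-2}$, and
$$b_j=\psi\,u_j^{-(2-\beta)/2}\le\psi.$$
There are at most $1+\frac12\log_2\bar d$ such terms, and they form a geometric progression with ratio $2^{(2-\beta)/2}$. Their sum is therefore at most $CK\psi$.

If $u_j<1$ and $j\le J$, then $\bar d=d$, since otherwise $\delta_j\ge\psi^{1/\beta}=\bar d^{-1/2}$. In this case,
$$b_j=\psi\sqrt{u_j^\beta\big(1+2\log(1/u_j)\big)}\le\psi\sqrt{u_j\big(1+2\log(1/u_j)\big)}.$$
These terms are at most $2\psi$ each, and they sum to at most $C\psi$. This proves (A.4). Since $\epsilon_j\ge\psi$, we also get $\eta_j=b_j/(12\epsilon_j)\le1/6$.

Condition on the lists. Let $h=g_j-g_{j-1}$ be any possible increment in (5), so that $|\eta_jh|\le1/2$. The inequality $e^{-x-x^2}\le1-x$, valid for $|x|\le1/2$, implies
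$$\mathbf E\exp\Big(n\eta_j\big(Ph-P'_nh-\eta_jP'_nh^2\big)\Big)\le\big(e^{\eta_jPh}(1-\eta_jPh)\big)^n\le1.$$
By Lemma 2 and the monotonicity of $H$, there are at most $e^{8H_j}$ increments at level $j$. Hence
$$\mathbf E\max_h\big(Ph-P'_nh-\eta_jP'_nh^2\big)\le\frac{8H_j}{n\eta_j}=96\,b_j.$$
Sum these bounds along the selected chain $(\hat g_j)$, and use the fact that it minimizes (5). For any chain $(g_j)$ determined by the lists, we obtain
$$\mathbf E[P\hat g_J\mid\text{lists}]\le Pg_J+\sum_{j=0}^J\eta_jP(g_j-g_{j-1})^2+96\sum_{j=0}^Jb_j.$$

Take $g_j$ to minimize $\mathcal D$ over $\mathcal G_{\delta_j}$. Then $Pg_0^2\le9$, and for $j\ge1$,
$$P(g_j-g_{j-1})^2\le2\mathcal D(g_j)+2\mathcal D(g_{j-1}).$$
Using (4), Lemma 2 and $\epsilon_{j-1}\le4\epsilon_j$, we conclude that
$$\mathbf E\,\mathcal E(P,\hat f)\le\mathbf E\,P(\hat g_J-g^*)\le C\Big(\epsilon_J+\sum_j\eta_j\epsilon_j+\sum_jb_j\Big).$$
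Finally, $\epsilon_J<4\psi$ and $\eta_j\epsilon_j=b_j/12$, so (A.4) gives the theorem for $L=1$. Rescaling gives the general case. ∎

### A.4 Proofs of Corollaries 1 and 2

For the neuron, put $t=\langle w,x\rangle$ and $t'=\langle v,x\rangle$. By convexity of the square,
$$f_w(x,y)-f_v(x,y)\le2(s(t)-y)(s(t)-s(t')).$$
If $\beta=1$, the right-hand side is at most $8|t-t'|$. If $\beta>1$, it is at most $a(t-t')+8|t-t'|^\beta$, where $a=2(s(t)-y)s'(t)\in[-8,8]$. Both assumptions thus hold with $k=1$ and $L=8$.

For a network, the loss depends on $w$ only through the inner products of the first-layer weight vectors with the input, and through the remaining parameters. Each of these numbers has the form $\langle w,x_l\rangle$ with $\|x_l\|\le1$, and their count $k$ does not depend on the input dimension. On $[-1,1]^k$, the loss is bounded and Lipschitz, with constants depending only on the architecture and the activations. Hence (3) holds with $\beta=1$, $a_l=0$ and a dimension-free $L$. ∎

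## B Proofs for Section 4

### B.1 The construction

Fix $m\ge1$ with $66m\le d$, and put $D=64m$ and $r=1/10$. We work in the subspace $\mathbb R^D\times\mathbb R^{2m}$, since any further coordinates of $w$ do not affect the loss.

There are vectors $v_\sigma\in\{\pm D^{-1/2}\}^D$, indexed by $\sigma\in\{\pm1\}^m$, whose pairwise inner products are at most $1/4$. Indeed, by Hoeffding's inequality, a random choice fails with probability at most $4^me^{-D/32}<1$. Define
$$C_\sigma:=\{v\in S^{D-1}:\langle v,v_\sigma\rangle>4/5\},\qquad V_{i,b}:=S^{D-1}\setminus\bigcup_{\sigma:\,\sigma_i=b}C_\sigma,$$
for $i\le m$ and $b=\pm1$. The caps have disjoint closures, because $\|v_\sigma+v_{\sigma'}\|^2\le5/2<(8/5)^2$ for $\sigma\ne\sigma'$.

For a unit vector $u$, let $\zeta(u)$ be the index of the cap containing $u$, or a fixed index if there is none. The support function $h_{i,b}(u):=\max_{v\in V_{i,b}}\langle u,v\rangle$ satisfies
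$$h_{i,b}(u)=1\ \text{ if }\zeta_i(u)\ne b,\qquad h_{i,b}(u)\ge\tfrac45\ \text{ always},\qquad h_{i,\sigma_i}(v_\sigma)=\tfrac45. \tag{B.1}$$
The first claim holds because $u\in V_{i,b}$. For the second, every point of a cap lies within angle $\arccos(4/5)$ of its boundary, and that boundary belongs to $V_{i,b}$. The third follows from the second and the definition of $V_{i,b}$.

Let $(e_j)$ and $(e_{i,b})$ be the standard bases of $\mathbb R^D$ and $\mathbb R^{2m}$. The compact set $\mathcal X\subset\mathbb B^d$ consists of:

- the *base points* $(\pm re_j,0)$;
- the *anchors* $(0,\pm\frac12e_{i,b})$;
- the *satellites* $(rv,\pm\frac12e_{i,b})$, $v\in V_{i,b}$, of each anchor.

An anchor is at distance $r$ from its own satellites, and at distance at least $1/2$ from all other points of $\mathcal X$. In the data, base points have label $1$ and anchors have label $-1$.

At label $-1$, the loss is $1+\ell(\langle w,x\rangle)$, where $\ell(t)=2t_+^\beta+t_+^{2\beta}$. This function is convex and nondecreasing, and it is $5$-Lipschitz on $[0,r]$. Set
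$$A_0=\ell(4r/5),\qquad A_1=\ell(r),\qquad t_0=(r/\sqrt D)^\beta.$$
Direct calculation gives
$$A_1\le\tfrac52A_0,\qquad A_1-A_0\ge\tfrac1{250},\qquad A_0\ge r^\beta\ge8t_0. \tag{B.2}$$

Write $R_0(w)$ for the average loss over the labeled base points, and put $w_\sigma=(v_\sigma,0)$.

**Lemma 3.** *Let $Q$ put mass $1-\Delta$ uniformly on the labeled base points and mass $\Delta\in(0,1]$ on the labeled anchors, and let $\varrho^p=\Delta r^p$. Let $q(\sigma)$ be the conditional probability, given an anchor, that its index $(i,b)$ satisfies $b\ne\sigma_i$. Then*
$$R_{\varrho,p}(Q,f_{w_\sigma})=(1-\Delta)R_0(w_\sigma)+\Delta\big[1+A_0+(A_1-A_0)q(\sigma)\big]. \tag{B.3}$$
*Suppose also that opposite anchors have equal mass. Then every $w=(\mu u,w')$ in the unit ball, with $\mu\ge0$ and $\|u\|=1$, satisfies*
$$R_{\varrho,p}(Q,f_w)\ge(1-\Delta)R_0(w)+\Delta\Big[1+A_0+(A_1-A_0)q(\zeta(u))-\frac{1-\mu}2\Big]. \tag{B.4}$$

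*Proof.* Move each anchor to a satellite maximizing $\langle u,v\rangle$, keeping its label. This costs exactly $\varrho^p$. By convexity of $\ell$, the resulting loss, averaged over the two anchors with index $(i,b)$, is at least
$$1+\ell(r\mu h_{i,b}(u))\ge1+\ell(rh_{i,b}(u))-\tfrac12(1-\mu).$$
Now (B.1) gives (B.4). For $w=w_\sigma$ we have $w'=0$, so no averaging is needed, and the same transport gives the lower bound in (B.3).

For the upper bound, apply Proposition 1 to $f=f_{w_\sigma}$ with $\lambda=A_0/r^p$. We have $f\le1+A_1$ on $\mathcal Z$. A move of length at least $1/2$ has penalty at least $5A_0$. By (B.2), its penalized value is at most $1-A_0$.

From an anchor, changing only the label gives loss at most $1$. Moving to one of its satellites, with any label, gives penalized value at most $1+\ell(rh_{i,b}(v_\sigma))-A_0$. Thus, at an anchor,
$$\varphi_{\lambda,f}\le1+(A_1-A_0)\mathbf 1\{b\ne\sigma_i\}.$$

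At a base point, $f\ge(1-t_0)^2\ge1-A_0$, and no move improves on this loss:

- Changing only the label, within $[0,1]$, does not increase the loss, because $t_0\le1/2$.
- Moving to another base point, with a label in $[0,1]$, gives loss at most $1$ and penalty at least $A_0$.
- Every other move has length at least $1/2$.

Hence $\varphi_{\lambda,f}=f$ at the base points. Adding $\lambda\varrho^p=\Delta A_0$ proves (B.3). ∎

### B.2 Proof of Theorem 2

Take
$$m=\max\{1,\lfloor\bar d/66\rfloor\},\qquad\Delta=t_0/2,\qquad\varrho^p=\Delta r^p,\qquad\gamma=\tfrac13\min\Big\{1,\sqrt{\frac m{n\Delta}}\Big\}.$$
Define $P_\sigma$ as in Lemma 3, with an anchor drawn as follows. The index $i$ and the sign are uniform and independent, and $b=\sigma_i$ with probability $(1+\gamma)/2$, independently of the sign. With $d_H$ denoting Hamming distance, this gives
$$q(\zeta)=\frac{1-\gamma}2+\gamma\,\frac{d_H(\zeta,\sigma)}m.$$

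We next bound the cost of shrinking $w$. Let $\chi(t)=t-t^2/2$. For $w=(\mu u,w')$,
$$R_0(w)=1-\frac1D\sum_{j=1}^D\chi\big(r^\beta(\mu^2u_j^2)^{\beta/2}\big)\ge1-\chi(t_0\mu^\beta).$$
Here we used Jensen's inequality for the function $a\mapsto\chi(r^\beta a^{\beta/2})$, which is concave on $[0,1]$. Equality holds at $w_\sigma$. Since $\chi'\ge1/2$ on $[0,t_0]$,
$$(1-\Delta)\big(R_0(w)-R_0(w_\sigma)\big)\ge\frac{t_0}4(1-\mu^\beta)\ge\frac\Delta2(1-\mu).$$
This cancels the last term of (B.4). Subtracting (B.3), we find that every $w$ satisfies
$$\mathcal E(P_\sigma,f_w)\ge\frac{\Delta\gamma}{250}\cdot\frac{d_H(\zeta(u),\sigma)}m. \tag{B.5}$$

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma^{\otimes n}\|P_{\sigma'}^{\otimes n})=\frac{n\Delta}m\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\Delta\gamma^2}m\le\frac13.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\sigma$, every estimator of $\sigma_i$ therefore errs with probability at least $1/4$. Apply this to the estimator $\zeta(\hat u)$ obtained from $\hat f$. By (B.5) and $\Delta\ge cm^{-\beta/2}$,
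$$\max_\sigma\mathbf E\,\mathcal E(P_\sigma,\hat f)\ge\frac{\Delta\gamma}{1000}\ge c\min\Big\{m^{-\beta/2},\frac{m^{(2-\beta)/4}}{\sqrt n}\Big\}.$$
The second term is the smaller, because $m\le n^{2/(2+\beta)}$. Since $m\ge\bar d/132$, it is at least $c\,\psi_\beta(n,d)$. ∎

### B.3 Proof of Proposition 2

Take $m=\lfloor d/66\rfloor$ and $\Delta=1$, and let $P$ be uniform on the labeled anchors. Formula (B.3) applies to both $P$ and $P_n$. Let $S_i$ be the number of examples with index $(i,+1)$ minus the number with index $(i,-1)$. Then
$$\max_\sigma\big[R_{\varrho,p}(P,f_{w_\sigma})-R_{\varrho,p}(P_n,f_{w_\sigma})\big]=\frac{A_1-A_0}{2n}\sum_{i=1}^m|S_i|.$$
With $a=n/m$, we have $\mathbf ES_i^2=a$ and $\mathbf ES_i^4\le a+3a^2$. Hölder's inequality gives
$$\mathbf E|S_i|\ge\frac{(\mathbf ES_i^2)^{3/2}}{(\mathbf ES_i^4)^{1/2}}\ge\frac a{\sqrt{1+3a}}.$$
The expected deviation is thus at least $\frac1{500}(1+3n/m)^{-1/2}$, which proves the claim. ∎

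### B.4 Proof of Proposition 3

Let $\Omega=\mathbb F_2^{n+1}\setminus\{0\}$ and $N=|\Omega|$, and work in $\mathbb R^\Omega\times\mathbb R^\Omega$. In this proof, $r=1/20$ and $\epsilon=r/(10nN)$. Let $x^{j,\pm}\in\mathbb R^\Omega$ have $j$th coordinate $\pm r$ and all other coordinates equal to $\epsilon$.

For each $a\in\Omega$, the space $\mathcal Z$ contains the anchor $((0,e_a/2),0)$ and its satellites
$$\big((b\,x^{j,\pm},\,e_a/2),\ br\big),\qquad b=\pm1,\quad j\in\Omega,\quad a\cdot j=1\text{ in }\mathbb F_2.$$
Every satellite is at distance $\varrho:=\sqrt{2r^2+(N-1)\epsilon^2}\le3r/2$ from its anchor. All other points are at distance at least $1/\sqrt2\ge9\varrho$ from that anchor. Let $P$ be uniform on the anchors.

The sampled indices $a_1,\dots,a_n$ are linearly dependent with probability at most $\sum_{i=0}^{n-1}(2^i-1)/N<1/2$. Suppose that they are independent. Then exactly one $j^*\in\Omega$ satisfies $a_i\cdot j^*=0$ for all $i$.

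Let $w=(u,u')$ and $M=\max_{j\ne j^*}|u_j|$. By choosing $j$ and the two signs, we find a satellite of $a_i$ whose absolute residual $|y-\langle w,x\rangle|$ is at least
$$r-\epsilon u_{j^*}-\epsilon NM+r\max_{j:\,a_i\cdot j=1}|u_j|.$$
The last maximum equals $M$ for at least one $i$, and $r/n\ge\epsilon N$. The average of these residuals is therefore at least $r-\epsilon u_{j^*}>0$. By Jensen's inequality,
$$R_{\varrho,p}(P_n,f_w)\ge(r-\epsilon u_{j^*})^2. \tag{B.6}$$

Now take $w^\circ=(e_{j^*},0)$. Its loss is $0$ at the anchors, $(r-\epsilon)^2$ at the satellites of the sampled anchors, and at most $4r^2\le9(r-\epsilon)^2$ everywhere. Proposition 1 with $\lambda=(r-\epsilon)^2/\varrho^p$ gives
$$R_{\varrho,p}(P_n,f_{w^\circ})\le(r-\epsilon)^2.$$
By (B.6), every empirical minimizer has $u_{j^*}=1$, so it equals $w^\circ$.

At least half of all anchors satisfy $a\cdot j^*=1$, and each of these has a satellite where $f_{w^\circ}=4r^2$. Thus $R_{\varrho,p}(P,f_{w^\circ})\ge2r^2$. The zero vector has loss at most $r^2$ everywhere, so $\mathcal E(P,f_{w^\circ})\ge r^2=1/400$. ∎
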